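# Removal of small eigenvalues by limited-memory variationally-derived variable metric methods

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The invariant limited-memory update of Vlček and Lukšan discards one freely chosen direction per iteration. A choice of this direction is given for which $m\ge3$ stored columns remove the $m-2$ smallest eigenvalues from the global rate of convergence: they enter the iteration bound only through logarithms. This holds for convex functions whose Hessian stays within a given factor of an unknown fixed positive definite matrix, with any Wolfe line search, provided that an upper bound on the largest eigenvalue is known. The usual discarding of the oldest column lacks this property for every fixed $m\ge 3$, as does L-BFGS with the unit initial matrix. On three-dimensional quadratics, suitable Wolfe steps make their iteration counts grow as a power of the condition number.

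**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, ill-conditioned problems, deflation, global rate of convergence

## 1 Introduction

In this report we ask how much ill-conditioning a limited-memory variable metric (VM) method from the family of Vlček and Lukšan [13] can overcome by choosing what it forgets. The methods considered minimize $f:\mathcal R^N\to\mathcal R$ by steps $s_k=x_{k+1}-x_k=t_kd_k$ along $d_k=-H_kg_k$. Here $H_k$ is positive definite, $g_k=\nabla f(x_k)$, and $t_k>0$ is any number satisfying the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.1}$$

with $f_k=f(x_k)$, $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We suppose that $g_k\ne0$, since otherwise the method stops. We write $y_k=g_{k+1}-g_k$, $\varepsilon_0=\varepsilon_1(1-\varepsilon_2)$, $f^*=\min f$ and $|v|_E^2=v^TEv$. The symbol $\|.\|$ denotes the spectral norm and $\preceq$ the semidefinite order.

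In Section 2 we construct a member of the family with $m\ge3$ columns. Suppose that $f$ is convex and $G/\nu\preceq\nabla^2f\preceq G$ on the initial level set, where $G$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$. With its parameter $\zeta$ equal to $1/\lambda_N$, the method reduces $f-f^*$ by a factor $\delta$ in

$$O\Big(\frac P{\varepsilon_0}\Big[\log\frac1\delta+m\log P\,\log\frac{2\nu\lambda_N}{\lambda_1}\Big]\Big),\qquad P=\nu^2m\Big(m+\nu\frac{\lambda_N}{\lambda_{m-1}}\Big), \tag{1.2}$$

iterations. In Section 3 we show that no bound of this kind holds if the oldest column is discarded, even for quadratic functions of three variables.

## 2 A limited-memory method that removes small eigenvalues

We start from the methods of [13], which store an $N\times m$ matrix $U_k$. As there, we often drop the index $k$ and write $+$ for $k+1$. Let

$$b=s^Ty>0,\qquad V=I-sy^T/b,\qquad \bar H=UU^T.$$

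We use formulas (2.4) and (2.19) of [13] with $Ty=q=s$, $\varrho=1$, $z=\sqrt{b/\gamma}\,w$ and constant $\gamma,\zeta>0$, i.e.

$$U_+=\sqrt\gamma\,VU(I-ww^T)+sw^T/\sqrt b,\qquad H_+=\bar H_++\zeta VV^T, \tag{2.1}$$

starting with $U_0=0$, $H_0=\zeta I$. The unit vector $w\in\mathcal R^m$ is free. Since

$$\bar H_+=ss^T/b+\gamma V\big(\bar H-Uw(Uw)^T\big)V^T, \tag{2.2}$$

we call $Uw$ the discarded direction. Matrix $H_+$ is the BFGS update of a positive definite matrix and is therefore positive definite.

The invariant update of $U$ was introduced for the sake of ill-conditioned problems, and the evidence for it in [13] is numerical. The quadratic termination theorem proved there holds for every $w$, because on a quadratic with exact line searches the stored columns never affect the direction vector. We want to know whether some $w$ gives a provable gain when $f$ is not quadratic and the line search is not exact.

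For quadratic functions, a few small eigenvalues cost the conjugate gradient method only an additive logarithmic term, see [1]. The closest nonquadratic result known to us is that of Kelner et al. [7]. It allows eigenvalue clusters of any size and depends on square roots of their condition numbers. However, $f$ must be a sum of functions acting on mutually orthogonal subspaces, the steps follow a prescribed recursive schedule, and the logarithms of the overall condition number multiply $\log(1/\delta)$. Spectral preconditioning [4] removes large eigenvalues using second derivatives. Among limited-memory VM methods, the classical rate of L-BFGS [9] does not improve with $m$. The superlinear rate of [5] is local and needs second derivatives and an assumption on the approximation errors. Other ways of forgetting are studied in [2] and, for subspace methods with rates in terms of the full condition number, in [8]. We have not found a global bound of type (1.2) for any limited-memory VM method.

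**Assumption 2.1.** *Function $f$ is convex and twice continuously differentiable. There are $\nu\ge1$ and a symmetric matrix $G$ with eigenvalues $0<\lambda_1\le\dots\le\lambda_N$ such that $G/\nu\preceq\nabla^2f(x)\preceq G$ whenever $f(x)\le f_0$. The parameters satisfy*

$$3\le m\le N+1,\qquad \gamma=1+1/m,\qquad 0<\zeta\le1/\lambda_N.$$

The method will use neither $G$ nor $\nu$. An example is $f(x)=\sum_i\varphi_i(a_i^Tx)$ with $1/\nu\le\varphi_i''\le1$ and $G=\sum_ia_ia_i^T$ nonsingular.

Let $x$ and $x+v$ lie in the level set, which is convex. Then $h=\nabla f(x+v)-\nabla f(x)$ equals $\bar Gv$ with $G/\nu\preceq\bar G\preceq G$, and thus

$$|h|^2_{G^{-1}}\le h^Tv\le|v|_G^2\le\nu h^Tv,\qquad f(x+v)\ge f(x)+\nabla f(x)^Tv+\frac{|v|_G^2}{2\nu}. \tag{2.3}$$

In particular, $\zeta|y|^2\le y^TG^{-1}y\le b$.

In Section 2.1 we show that update (2.1) can carry prescribed vectors without change. Section 2.2 estimates the decrease of $f$ for arbitrary $w$. We choose $w$ in Section 2.3 and derive the rate in Section 2.4.

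### 2.1 Vectors preserved by the invariant update

Although every update projects the old columns, the new column can restore any vector whose coefficients are orthogonal to $w$. It can also add the latest step to that vector.

**Lemma 2.1.** *Let $v=U\xi$ with $w^T\xi=0$, let $\alpha\in\mathcal R$, and put*

$$v_+=v+\alpha s,\qquad \xi_+=\xi/\sqrt\gamma+w\,y^Tv_+/\sqrt b.$$

*Then $v_+=U_+\xi_+$ and $|\xi_+|^2=|\xi|^2/\gamma+(y^Tv_+)^2/b$.*

**Proof.** By (2.1) and $Vs=0$ we have $U_+\xi_+=Vv+s\,y^Tv_+/b=Vv_++s\,y^Tv_+/b=v_+$. The second relation follows from $w^T\xi=0$. $\square$

Thus $m-1$ vectors can be preserved at once, and for $\gamma>1$ the old contributions to their coefficients decay. With $\alpha=1$, a single column suffices to hold the total displacement over any number of steps.

### 2.2 Decrease for an arbitrary discarded direction

First we compare the correction $VEV^T$ with the addition of $E$ itself.

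**Lemma 2.2.** *Let $C\succeq0$, let $E$ be positive definite with $y^TEy\le b$, and put $X=ss^T/b+VCV^T$. Then*

$$\tfrac13(X+E)\preceq X+VEV^T\preceq3(X+E), \tag{2.4}$$

$$\det(X+E)\le3\det(C+E)\;s^T(C+E)^{-1}s/b. \tag{2.5}$$

**Proof.** For $u\in\mathcal R^N$ put $\alpha=s^Tu/\sqrt b$. Then $\alpha^2\le u^TXu$ and $|V^Tu-u|_E=|\alpha|\,|y|_E/\sqrt b\le|\alpha|$. Hence each of the numbers $|V^Tu|_E^2$, $|u|_E^2$ is at most twice the other plus $2u^TXu$, which gives (2.4).

The quadratic forms of $X+E$ and $X+VEV^T$ agree on the hyperplane $s^Tu=0$. Therefore at most one eigenvalue of $(X+VEV^T)^{-1}(X+E)$ exceeds one, and it is at most 3 by (2.4). Finally, $X+VEV^T$ is the BFGS update of $C+E$, whose determinant is $\det(C+E)\,s^T(C+E)^{-1}s/b$. $\square$

The next lemma follows the idea of Byrd and Nocedal [3] that a determinant estimate forces a fixed fraction of the steps to be good. We call step $k$ *good* if

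$$f_k-f_{k+1}\ge\frac{\varepsilon_0}{729\,\nu}\;g_k^T(\bar H_k+\zeta I)g_k. \tag{2.6}$$

**Lemma 2.3.** *Let Assumption 2.1 hold. For any unit vectors $w_k$ and any $K\ge1$, at least $K/2$ of the first $K$ steps are good.*

**Proof.** Put $\Gamma_k=\det(\bar H_k+G^{-1})$ and $\omega_k=s_k^T(\bar H_k+G^{-1})^{-1}s_k/b_k$. Then $\omega_k\le|s_k|_G^2/b_k\le\nu$. Use Lemma 2.2 with $C=\gamma\bar H$ and $E=G^{-1}$. Since $\bar H_+\preceq X$ by (2.2) and $\operatorname{rank}\bar H\le m$, we obtain

$$\Gamma_+\le3\gamma^m\omega\,\Gamma\le9\,\omega\,\Gamma .$$

As $\Gamma_K\ge\Gamma_0$, this gives $\prod_{k<K}\omega_k\ge9^{-K}$. If more than $K/2$ factors were less than $1/(81\nu)$, the product would be less than $(81\nu)^{-K/2}\nu^{K/2}=9^{-K}$. Thus $\omega_k\ge1/(81\nu)$ for at least $K/2$ indices.

Consider such an index. By (2.2) and (2.4) with $E=\zeta I$, or trivially if $k=0$,

$$\tfrac13(\bar H+\zeta I)\preceq H\preceq3(\bar H+\zeta I)\preceq3(\bar H+G^{-1}),$$

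so $s^TH^{-1}s/b\ge1/(243\nu)$. Conditions (1.1) give $b\ge(1-\varepsilon_2)|g^Ts|$, and by $s=-tHg$ we get

$$f-f_+\ge\varepsilon_1|g^Ts|\ge\varepsilon_0\frac{(g^Ts)^2}b=\varepsilon_0\,g^THg\,\frac{s^TH^{-1}s}b,$$

which implies (2.6). $\square$

### 2.3 Choice of the discarded direction

We preserve the columns of an $N\times(m-2)$ matrix $W=U\Xi$ and the displacement $v=x-x_a=U\xi$ from an earlier iterate $x_a$, called the anchor. The displacement is absorbed into $W$ when this at least doubles the number

$$\Delta(W)=\det(I+W^TW/\zeta).$$

Long displacements serve as search directions in the ravine method [6] and in subspace methods [10], and repeated spectral truncation of a small subspace is used for deflation of linear systems in [12]. Here $W$ and $v$ only determine $w$. No subspace problem is solved and no additional gradient is evaluated.

**Algorithm 2.1.** Set $U=0$, $H=\zeta I$, $W=0$, $\Xi=0$, $\xi=0$, $\beta=0$, $a=0$. For $k=0,1,\dots$ perform the following operations.

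(1) Compute $x_+=x-tHg$ satisfying (1.1). Set $v=x_+-x_a$ and $\beta:=\max(\beta,-g_a^Tv)$.

(2) Choose a unit vector $w$ orthogonal to the $m-1$ columns of $[\Xi,\xi]$. Update $U$ and $H$ by (2.1) and set

$$\Xi:=\Xi/\sqrt\gamma+w\,y^TW/\sqrt b,\qquad \xi:=\xi/\sqrt\gamma+w\,y^Tv/\sqrt b.$$

(3) Put

$$\hat W=\Big[\sqrt{1-1/m}\;W,\ \frac v{m\sqrt{2\beta}}\Big],\qquad \hat\Xi=\Big[\sqrt{1-1/m}\;\Xi,\ \frac\xi{m\sqrt{2\beta}}\Big].$$

Let the columns of $Q$ be orthonormal eigenvectors of $\hat W^T\hat W$ for its $m-2$ largest eigenvalues, and put $\rho=\Delta(\hat WQ)/\Delta(W)$.

(4) If $\rho\ge2$, set $W:=\hat WQ$, $\Xi:=\hat\Xi Q$ and go to (6).

(5) With $M=\zeta I+WW^T$, if $g_+^TMg_+\le\frac12g_a^TMg_a$, go to (6). Otherwise begin the next iteration.

(6) Set $a=k+1$, $\xi=0$, $\beta=0$.

Note that $\beta>0$ in (3), since $-g_a^Tv\ge f_a-f_+>0$ by convexity. Lemma 2.1 shows that the relations $W=U\Xi$ and $x-x_a=U\xi$ are maintained. Hence it suffices to store $\Xi$ and $W^TW$ in place of $W$. The storage is $mN+O(N+m^2)$, and an iteration needs $O(mN+m^3)$ operations apart from the line search.

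**Lemma 2.4.** *Let Assumption 2.1 hold. After every iteration of Algorithm 2.1,*

$$WW^T\preceq\frac\nu mG^{-1},\qquad \|\Xi\|^2\le\gamma\nu,\qquad |\xi|^2\le2(m+1)\nu\beta. \tag{2.7}$$

*Moreover, in operation (3) we have $|v|_G^2\le2\nu\beta$ and $\hat W\hat W^T\preceq(\nu/m)G^{-1}$.*

**Proof.** Relations (2.7) are true initially. Suppose that they hold before an iteration. From $f_+\le f_a$ and (2.3) we get $|v|_G^2\le-2\nu g_a^Tv\le2\nu\beta$. Since $y^TG^{-1}y\le b$, we have $(y^Tv)^2/b\le2\nu\beta$ and $|W^Ty|^2/b\le\nu/m$. Operation (1) does not decrease $\beta$, so after operation (2) Lemma 2.1 gives

$$\|\Xi\|^2\le\nu+\nu/m=\gamma\nu,\qquad |\xi|^2\le2m\nu\beta+2\nu\beta.$$

Consequently

$$\|G^{1/2}\hat W\|^2\le\Big(1-\frac1m\Big)\frac\nu m+\frac\nu{m^2}=\frac\nu m,\qquad \|\hat\Xi\|^2\le\Big(1-\frac1m\Big)\gamma\nu+\frac{(m+1)\nu}{m^2}=\gamma\nu.$$

Multiplication by $Q$ does not increase these norms, and operation (6) preserves (2.7). $\square$

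From $W=U\Xi$ and (2.7) we see that the preserved vectors have a guaranteed weight in the VM matrix:

$$M=\zeta I+WW^T\preceq\tfrac43\nu\,(\bar H+\zeta I). \tag{2.8}$$

### 2.4 Global rate of convergence

A *cycle* consists of all steps made with the same anchor. During a cycle, $M$ and $\psi=g_a^TMg_a$ are constant. We denote

$$R=m\Big(m+\frac\nu{\zeta\lambda_{m-1}}\Big),\qquad P=\nu^2R,\qquad \Lambda=\sum_{i=1}^{m-2}\log_2\Big(1+\frac\nu{m\zeta\lambda_i}\Big). \tag{2.9}$$

The following lemma shows that a cycle cannot contain many good steps, because their total displacement would double $\Delta(W)$.

**Lemma 2.5.** *Let Assumption 2.1 hold. Every cycle, complete or not, contains at most $25000P/\varepsilon_0$ good steps. If a cycle ends through operation (4) with ratio $\rho$, then the value of $\psi$ in the next cycle is at most $37P\rho\,\psi$.*

**Proof.** (a) Consider any step of the cycle and put $M_1=\zeta I+(1-1/m)WW^T$. Then $M_1\preceq M$ and $\det M_1\ge(1-1/m)^{m-2}\det M\ge\frac13\det M$. Thus

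$$\frac{\Delta(\hat W)}{\Delta(W)}=\frac{\det M_1}{\det M}\Big(1+\frac{v^TM_1^{-1}v}{2m^2\beta}\Big)\ge\frac{v^TM^{-1}v}{6m^2\beta}.$$

The eigenvalue omitted in operation (3) is the $(m-1)$-th largest eigenvalue of $\hat W\hat W^T$. By Lemma 2.4 and monotonicity of eigenvalues, it is at most $\nu/(m\lambda_{m-1})$. Hence $\Delta(\hat W)\le(R/m^2)\Delta(\hat WQ)$, and we obtain

$$v^TM^{-1}v\le6R\rho\beta.$$

At a step where $\beta=-g_a^Tv$, the Schwarz inequality gives $\beta^2\le\psi\,v^TM^{-1}v$, so $\beta\le6R\rho\psi$. At other steps $\beta$ is unchanged. Therefore at every step

$$f_a-f_+\le\beta\le6R\bar\rho\,\psi, \tag{2.10}$$

where $\bar\rho$ is the largest ratio computed so far in the cycle.

(b) Until the final step of the cycle we have $\bar\rho<2$, so the other steps together decrease $f$ by at most $12R\psi$. Every step of the cycle starts at a point with $g^TMg\ge\psi/2$, by operation (5). By (2.6) and (2.8), a good step decreases $f$ by at least $\varepsilon_0\psi/(1944\nu^2)$. The number of good steps is thus at most $1+23328P/\varepsilon_0\le25000P/\varepsilon_0$.

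(c) Let the cycle end through operation (4), so that $\bar\rho=\rho$. By Lemma 2.4 and $\zeta I\preceq G^{-1}$, the new matrix $\tilde M$ satisfies both $\tilde M\preceq M+vv^T/(2m^2\beta)$ and $\tilde M\preceq\frac43\nu G^{-1}$. Moreover, $|g_a^Tv|\le\beta$, and $|g_+-g_a|^2_{G^{-1}}\le|v|_G^2\le2\nu\beta$ by (2.3). Hence

$$|g_+|^2_{\tilde M}\le2|g_a|^2_{\tilde M}+2|g_+-g_a|^2_{\tilde M}\le2\psi+\frac\beta{m^2}+\frac{16}3\nu^2\beta\le2\psi+6\nu^2\beta.$$

By (2.10), this is at most $(2+36P\rho)\psi\le37P\rho\,\psi$. $\square$

**Theorem 2.1.** *Let Assumption 2.1 hold and let $P,\Lambda$ be given by (2.9). For any stepsizes satisfying (1.1) and any $K\ge1$, Algorithm 2.1 gives*

$$\frac{f_K-f^*}{f_0-f^*}\le2\nu^2\,\frac{\lambda_N}{\lambda_1}\,(148P)^\Lambda\;2^{-\varepsilon_0K/(50000P)}. \tag{2.11}$$

**Proof.** Suppose that $n$ cycles are completed in the first $K$ steps, $n_1$ of them through operation (4). Lemmas 2.3 and 2.5 give $n+1\ge\varepsilon_0K/(50000P)$.

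Initially $\Delta(W)=1$, and always $\Delta(W)\le2^\Lambda$ by (2.7). Hence the product of the accepted ratios is at most $2^\Lambda$, and $n_1\le\Lambda$. Each of the other $n-n_1$ cycles at least halves $\psi$. By Lemma 2.5, the current value of $\psi$ satisfies

$$\zeta|g_a|^2\le\psi\le(37P)^{n_1}\,2^\Lambda\,2^{n_1-n}\,\zeta|g_0|^2\le(148P)^\Lambda2^{-n}\zeta|g_0|^2.$$

From (2.3) we get $f_K-f^*\le f_a-f^*\le\nu|g_a|^2/(2\lambda_1)$ and $|g_0|^2\le2\nu\lambda_N(f_0-f^*)$. Combining these inequalities yields (2.11). $\square$

For $\zeta=1/\lambda_N$, taking logarithms in (2.11) gives (1.2). With occasional restarts, $\nu$ disappears from the asymptotic rate.

**Corollary 2.1.** *Let $f$ be twice continuously differentiable with $\mu I\preceq\nabla^2f\preceq LI$, $\mu>0$, and let $\lambda_1^*\le\dots\le\lambda_N^*$ be the eigenvalues of the Hessian $G^*$ at the minimizer. Let $m,\gamma$ be as in Assumption 2.1 and $0<\zeta\le1/(2L)$. If Algorithm 2.1 is reinitialized at the current point for $k=1,2,4,8,\dots$, then, with an absolute constant $c>0$,*

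$$\limsup_{k\to\infty}\,(f_k-f^*)^{1/k}\le\exp\Big(-\frac{c\,\varepsilon_0}{m\,(m+1/(\zeta\lambda^*_{m-1}))}\Big).$$

**Proof.** Theorem 2.1 with $G=LI$, $\nu=L/\mu$ shows that every sufficiently long run halves $f-f^*$. The level sets therefore shrink to the minimizer, and from some restart on, Assumption 2.1 holds with $G=2G^*$, $\nu=4$. Multiply the bounds (2.11) for the subsequent runs up to iteration $k$. The factor independent of $K$ occurs at most $1+\log_2k$ times, so it does not affect the upper limit of the $k$-th root. $\square$

Quadratic termination is retained, by the argument of Theorem 2.7 in [13]. The columns of $U$ are combinations of previous steps. On a strictly convex quadratic with exact line searches, induction therefore gives $U_+^Tg_+=0$ and $d_+=-\zeta Vg_+$, which is a multiple of the conjugate gradient direction.

## 3 Discarding the oldest column

The customary choice is to forget the oldest information. We consider two such methods:

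(F) method (2.1) with $\zeta=1$, $1\le\gamma\le2$ and $w_k$ running cyclically through the coordinate vectors;

(L) the L-BFGS method [11] with $m$ pairs and the initial matrix $I$ in every iteration.

In both cases $H_k=U_kU_k^T+Z_kZ_k^T$ with $Z_0=I$. Every update deletes the oldest column of $U$, multiplies the others by $\sqrt\gamma\,V$ and inserts $s/\sqrt b$. For (F) we have $Z_k=V_{k-1}$. For (L) we have $\gamma=1$ and $Z_k=V_{k-1}\cdots V_{\max(k-m,0)}$.

Let $s^*$ denote the step given by the exact line search. On a quadratic function, the step $(1-\theta_k)s^*$ satisfies (1.1), and also the strong Wolfe conditions, whenever $|\theta_k|\le\min(\varepsilon_2,1-2\varepsilon_1)$.

**Theorem 3.1.** *For every $m\ge3$ and $\theta\in(0,1)$ there are $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and*

$$f(x)=\tfrac12x^TGx,\qquad G=\operatorname{diag}(\kappa^{-1},\kappa^{-5/6},1).$$

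*For each of the methods (F), (L) there are a starting point and steps $s_k=(1-\theta_k)s_k^*$, $|\theta_k|\le\theta$, such that $f_k\ge f_0/2$ for all $k\le c\,\kappa^{1/12}$.*

**Proof.** We construct rounds of $m+2$ steps. The first $m$ steps are almost parallel and erase the memory. The last two then imitate one steepest descent step in the plane of the two small eigenvalues.

Put $A=\kappa^{1/6}$, $\lambda=A^{-5}$ and $D=\operatorname{diag}(1/A,1)$, so that $G=\operatorname{diag}(\lambda D,1)$. We write vectors as $v=(v',v'')$ with $v'\in\mathcal R^2$, $v''\in\mathcal R$, and ignore the signs of the columns of $U$. The constants in $O(.)$ and $\asymp$ depend only on $m$ and $\theta$, and $A$ is sufficiently large. Set $\iota=1$ for (F) and $\iota=0$ for (L).

For any step put $\tilde g=g+Gs^*$ and $r=H_+\tilde g$. These vectors and $H_+$ do not depend on $\theta_k$. From $H_+Gs=s$ and $s^T\tilde g=0$ we get

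$$d_+=\theta_ks^*-r,\qquad r^TGs=0,\qquad V^T\tilde g=\tilde g. \tag{3.1}$$

A vector parallel to $(\sigma,1)$ is said to have *slope* $\sigma$. For a step of slope $\sigma$ we have $s^*=\alpha(\sigma,1)$ and

$$\alpha=-\frac{g''+\sigma^Tg'}{1+\lambda\sigma^TD\sigma},\qquad \tilde g''=-\sigma^T\tilde g',\qquad Vv=v-\frac{v''+\lambda\sigma^TDv'}{1+\lambda\sigma^TD\sigma}\,(\sigma,1). \tag{3.2}$$

The inserted column is $(\sigma,1)/\sqrt{1+\lambda\sigma^TD\sigma}$.

Call an iterate $x_k$ *regular* if $p=g'$ and the slope $\sigma$ of $d$ satisfy the following conditions:

- ($\alpha$) $|p_1|,|p_2|\in[0.99,1.01]$ and $|\sigma|\le A^{-1/2}$;
- ($\beta$) $A\le|g''|\le3A$ and $|D\sigma|\le1/A$;
- ($\gamma$) the columns of $U$ have norm at most 2, except possibly one of the form $\lambda^{-1/2}(h,0)$ with $|h|\le2$, $h^Tp=0$;
- ($\delta$) $\|V_{k-1}\cdots V_j\|\le2$ for $\max(k-m,0)\le j<k$.

We show that from a regular iterate, suitable steps numbered $1,\dots,m+2$ lead to an iterate satisfying ($\beta$)–($\delta$), with

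$$p^+=(p_1,-p_1^2/p_2)+O(1/A),\qquad |\sigma^+|\le|\sigma|+O(1/A). \tag{3.3}$$

(a) Take $\theta_j=\theta$ for $j<m$. We prove by induction that step $j\le m$ has slope $\sigma_j=\sigma+O(1/A)$ and starts at a point with $|g''|\asymp A$ and $g'=p+O(\lambda)$. Suppose that this holds up to step $j$. Then $D\sigma_j=O(1/A)$, and (3.2) gives

$$\alpha_j=-g''+O(1),\quad \tilde g'=p+O(\lambda),\quad \tilde g=O(1),\quad V_j=O(1),\quad V_j(h,0)=(h,0)+O(\lambda).$$

The exceptional column, if still present, is $\gamma^{j/2}\lambda^{-1/2}\hat h$ with $\hat h=(h,0)+O(\lambda)$. Since $h^Tp=0$, we have $\hat h^T\tilde g=O(\lambda)$, so this column contributes $O(1)$ to $r$. The other columns and $Z$ are $O(1)$ by ($\gamma$) and ($\delta$). Hence $r=O(1)$. For $j<m$ we obtain $d_+=\theta\alpha_j(\sigma_j,1)+O(1)$, $g_+''=\theta g''+O(1)$ and $g_+'=p+O(\lambda)$, which completes the induction.

(b) After step $m$, all columns originate in steps $1,\dots,m$. The newest is orthogonal to $\tilde g$. The others are $O(1/A)$, because $V_{j+1}(\sigma_j,1)=V_{j+1}(\sigma_j-\sigma_{j+1},0)$. From $V_j=V_m+O(1/A)$ and $V_m^2=V_m$ we get $Z=V_m+O(1/A)$ for both methods. By (3.1), (3.2) and $|\sigma_m|^2=O(1/A)$,

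$$r=V_m\tilde g+O(1/A)=(p,0)+O(1/A),\qquad r''=-\lambda\sigma_m^TDr'=O(\lambda).$$

Choose $\theta_m$ so that $\theta_m\alpha_m=r''-1/A$. Then $\theta_m=O(A^{-2})$ and $d_+''=-1/A$, and the next direction has slope

$$\tau=(1-Ar'')\sigma_m+Ar'=Ap+O(1).$$

(c) Step $m+1$ starts with $g'=p+O(\lambda)$ and $g''=O(1)$. By (3.2), both $\alpha_{m+1}$ and $\tilde g''$ equal $-A|p|^2+O(1)$. Further, $\tilde g'=p+O(A^{-3})$ and

$$V_{m+1}v=(v'-v''\tau,\,0)+O(A^{-2}|v|). \tag{3.4}$$

Vectors in the range of $V_m$ have $|v''|\le\lambda|v|$, so for them $V_{m+1}v=(v',0)+O(A^{-2}|v|)$. Thus the columns from steps before $m$ remain $O(1/A)$. The column from step $m$ becomes $\sqrt\gamma\,(\tau-\sigma_m,0)+O(A^{-2})$.

For (L), matrix $Z$ is $O(1)$ and its third row is $O(A^{-2})$, so $ZZ^T\tilde g=O(1)$. For (F), $ZZ^T\tilde g=V_{m+1}\tilde g=(\tau^T\tilde g')(\tau,0)+O(1)$. Altogether,

$$r'=a_1(\tau-\sigma_m)+a_2\tau+O(1),\qquad a_1=\gamma(\tau-\sigma_m)^T\tilde g',\quad a_2=\iota\,\tau^T\tilde g',$$

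where $0<a_1\asymp A$ and $0\le a_2=O(A)$. Moreover, $r''=-\lambda\tau^TDr'=O(A^{-2})$ by (3.1). Choose $\theta_{m+1}=r''/\alpha_{m+1}=O(A^{-3})$. Then $d_+=-(a_1+a_2)(u,0)$, where

$$u=\tau-\vartheta\sigma_m+O(1/A)=Ap+O(1),\qquad \vartheta=\frac{a_1}{a_1+a_2}\in(0,1]. \tag{3.5}$$

(d) Take $\theta_{m+2}=0$. We have $V_{m+2}=\operatorname{diag}(\Pi,1)$ with

$$\Pi=I-\frac{uu^TD}{u^TDu}=\begin{pmatrix}1&-p_1/p_2\\0&0\end{pmatrix}+O(1/A),\qquad \|\Pi\|\le\tfrac32.$$

This step replaces $g'$ by $p^+=\Pi^Tg'$, which gives the first relation in (3.3). It leaves $g''=-A|p|^2+O(1)$ unchanged, so the first part of ($\beta$) holds. From $D\sigma_m=O(1/A)$, $\Pi u=0$ and (3.5) we get

$$\Pi\sigma_m=\sigma+O(1/A),\qquad \Pi\tau=\vartheta\sigma+O(1/A).$$

The columns from steps $m+2$, $m+1$ and $m$ are now, respectively,

$$\frac{(u,0)}{\sqrt{\lambda\,u^TDu}},\qquad \sqrt\gamma\,(\Pi\tau,1)+O(A^{-3}),\qquad \gamma\,(\Pi\tau-\Pi\sigma_m,0)+O(A^{-2}),$$

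and the others are $O(1/A)$. Since $u^Tp^+=0$, this proves ($\gamma$). For $j\le m$ we have $V_j=\operatorname{diag}(1,1,0)+O(A^{-1/2})$. By (3.4), every product $V_{m+2}\cdots V_j$ with $1\le j\le m+1$ therefore equals $\operatorname{diag}(\Pi,0)+O(A^{-1/2})$ and has third row $O(A^{-2})$. This proves ($\delta$).

At the new point, it follows that $ZZ^Tg=\iota\,(0,g'')+O(1)$. Adding the contributions of the columns gives

$$-d=g''\,(\gamma\,\Pi\tau,\ \gamma+\iota)+O(1),\qquad \sigma^+=\frac{\gamma\vartheta}{\gamma+\iota}\,\sigma+O(1/A),$$

which is the second relation in (3.3). The first component of $D\sigma^+$ is $O(A^{-3/2})$. So is the second, because $u^TD\sigma^+=0$ by (3.1). Hence ($\beta$) holds.

(e) Start with $g_0=(1,1,2A)$, which gives a regular iterate. By (3.3), one round maps $(l_1,l_2)=(\ln|p_1|,\ln|p_2|)$ to $(l_1,2l_1-l_2)+O(1/A)$. The linear part is an involution, so after $i\ge1$ rounds $l_1$, $l_2$ and $|\sigma|$ are $O(i/A)$. Thus ($\alpha$) persists for $i\le c\sqrt A$ with a suitable $c>0$.

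At a regular iterate $2f=g^TG^{-1}g\ge0.98A^6$, whereas $2f_0=A^6+A^5+4A^2$. Since the values $f_k$ decrease and $\sqrt A=\kappa^{1/12}$, the assertion follows. $\square$

On the same functions, Theorem 2.1 applies with $m=4$, $\zeta=\nu=1$ and $P=20$. For fixed Wolfe constants and all admissible steps, Algorithm 2.1 therefore needs $O(\log\kappa+\log(1/\delta))$ iterations. Method (F) with $m=4$ and $\gamma=5/4$ differs from it only in the vector $w$, and can need $c\,\kappa^{1/12}$ iterations to halve $f$. No larger fixed memory repairs this.

## 4 Concluding remarks

The choice of the discarded direction can thus change the worst-case dependence on the condition number from a power to a logarithm. The bounds count iterations in exact arithmetic, their constants are not optimized, and we report no numerical experiments. The tests in Algorithm 2.1 use the Euclidean norm, as the correction $\zeta VV^T$ does, so the resulting choice of $w$ is not itself invariant under linear transformations. The steps in Theorem 3.1 are chosen adversarially, and the theorem does not cover L-BFGS with a variable initial scaling. We do not know whether the particular choice (2.15) of [13] satisfies a bound of type (1.2).

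## References

[1] O. Axelsson, G. Lindskog: *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. 48 (1986) 499-523.

[2] E. Berglund, M. Johansson: *Novel limited memory quasi-Newton methods based on optimal matrix approximation*, arXiv:2403.02860, 2024.

[3] R.H. Byrd, J. Nocedal: *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26 (1989) 727-739.

[4] N. Doikov, S.U. Stich, M. Jaggi: *Spectral preconditioning for gradient methods on graded non-convex functions*, arXiv:2402.04843, 2024.

[5] Z. Gao, A. Mokhtari, A. Koppel: *Limited-memory greedy quasi-Newton method with non-asymptotic superlinear convergence rate*, arXiv:2306.15444, 2023.

[6] I.M. Gelfand, M.L. Tsetlin: *The principle of nonlocal search in automatic optimization systems*, Dokl. Akad. Nauk SSSR 137 (1961) 295-298.

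[7] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan: *Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales*, arXiv:2111.03137, 2021.

[8] I. Kuruzov, I. Dorofeev, A. Gasnikov: *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727, 2026.

[9] D.C. Liu, J. Nocedal: *On the limited memory BFGS method for large scale optimization*, Math. Programming 45 (1989) 503-528.

[10] G. Narkiss, M. Zibulevsky: *Sequential subspace optimization method for large-scale unconstrained problems*, Report CCIT 559, Haifa, Technion, 2005.

[11] J. Nocedal: *Updating quasi-Newton matrices with limited storage*, Math. Comp. 35 (1980) 773-782.

[12] A. Stathopoulos, K. Orginos: *Computing and deflating eigenvalues while solving multiple right-hand side linear systems with an application to quantum chromodynamics*, SIAM J. Sci. Comput. 32 (2010) 439-462.

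[13] J. Vlček, L. Lukšan: *New class of limited-memory variationally-derived variable metric methods*, Report V-973, Prague, ICS AS CR, 2006.
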